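# Critical exponents of the jamming transition in the continuous coloring problem at large connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous coloring asks for angles on the vertices of a random graph such that neighbours, after a random shift, are at least $\theta$ apart. It has been proposed as a sparse mean-field model of jamming. We determine its jammed phase, for harmonic penalties on Erdős–Rényi graphs, in the limit where first the size and then the mean degree $k$ diverge, with $\theta=(\log k+t)/k$ turns. The rescaled ground-state energy converges to a function that vanishes for $t\le0$ and is asymptotic to $At^{5/2}$ as $t\downarrow0$. In the same order of limits, only a fraction $\sqrt{14t/5}$ of the particles carry forces, and their excess coordination is $\sqrt{32t/35}$. The vibrational spectrum has a plateau that ends at frequencies of order $\sqrt t$, and weak forces are not depleted. In this limit the model thus obeys the square-root laws of sphere packings but lies outside their universality class. The proofs rest on an exact enumeration of the energy minima, valid on every graph, by subgraphs weighted with the square root of their number of spanning trees.

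## I. Introduction

In the continuous coloring problem each vertex of a sparse random graph carries an angle, and adjacent angles must differ by at least $\theta$. We measure angles in full turns, so that $\theta=1/q$ corresponds to $q$ colors. One may also think of rods of length $\theta$ on a circle, each interacting only with its neighbours on the graph. This is the one-dimensional Mari–Krzakala–Kurchan model [2]. As in [1,3], a random shift on each edge prevents crystallization.

Cavaliere, Lesieur and Ricci-Tersenghi [1] computed the dynamical and condensation thresholds of this model. They proposed it as a sparse mean-field model of jamming, and left open both the nature of its jamming transition and the spectrum of the Hessian at its energy minima. The closest earlier work consists of simulations of the two-dimensional version [2] and of a cavity analysis [3], carried out numerically and within variational approximations.

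For ordinary harmonic spheres compressed beyond jamming by a small amount $t$, simulations and physical arguments [4–7] give the following picture:

- the contact network contains most of the particles;
- the energy grows as $t^2$ and the excess coordination as $t^{1/2}$;
- the density of vibrational modes is flat down to a frequency of order $t^{1/2}$;
- at the transition, the density of weak forces vanishes as a power law.

The replica solutions of infinite-dimensional spheres and of the perceptron account for this picture through full replica symmetry breaking [7–9]. An identity between the resulting exponents was recently proved from the replica equations [10]. A one-step replica calculation for the densest glass gives instead a linear excess coordination [11].

Here we derive the corresponding laws for the ground states of continuous coloring at large connectivity, without any ansatz. We know of no earlier determination of these exponents, rigorous or heuristic. What makes one dimension tractable is that force balance reduces to Kirchhoff's current law.

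### A. Main results and structure of the paper

Section II defines the model and states the two theorems. Both concern the limit $N\to\infty$ followed by $k\to\infty$, and exponents are read off afterwards as $t\downarrow0$. The energy exponent is $5/2$, and the force network occupies a vanishing fraction of the system. Nevertheless the excess coordination and the crossover frequency both scale as $\sqrt t$. The mechanism is that forces run along chains of about $t^{-1/2}$ rods, which meet at a density of order $t$ of junctions.

Section III counts the energy minima exactly and reduces the problem to a weighted random graph. Section IV shows that the annealed count gives the true ground-state energy. Section V treats contacts, forces and the Hessian. The technical estimates are in the appendices.

Several tools are borrowed. The counting formula is a version of the classical dissection of a zonotope [12]. We also use the kernel decomposition of graphs [14], the interpolation method [15], planting [16], a separate treatment of nearby pairs in the second moment [17], and Frieze's combination of a weak second-moment bound with concentration [18].

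## II. The model

### A. Definition of the model

The graph $G$ has vertex set $[N]$ and $M=\lfloor kN/2\rfloor$ edges, which are independent uniform ordered pairs $(e^-,e^+)$. Thus $k=2\alpha$ in the notation of [1]. Loops and parallel edges are allowed. At fixed $k$ the graph is simple with probability bounded away from zero, so our theorems also hold for simple graphs.

Each edge carries an independent uniform shift $\omega_e\in\mathbb T=\mathbb R/\mathbb Z$. Write $\nabla_ex=x_{e^+}-x_{e^-}$, and let $\|\cdot\|$ be the distance to the nearest integer. The energy of $x\in\mathbb T^N$ is
$$H(x)=\frac12\sum_{e}\big(\theta-\|\nabla_ex-\omega_e\|\big)_+^2,\qquad \theta=\frac{\log k+t}{k}.\tag{1}$$
Its zeros are the proper continuous colorings, and its global minimizers are the *ground states*.

The quantity squared in (1) is the *overlap* of $e$. The edges with positive overlap form the *contact network* $K$. Let $n_K$ be the number of vertices they touch; the other vertices are rattlers. The isostatic coordination in one dimension is two, so the excess coordination is
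$$\Delta Z=2|K|/n_K-2 .$$
Wherever $H$ is smooth, its Hessian is the graph Laplacian $\Delta_K$, extended by zero to the rattlers. We write $\mathcal D(\Omega)$ for the fraction of the $n_K$ eigenvalues of $\Delta_K$ that are at most $\Omega^2$.

Throughout, $N$ is large in terms of all other parameters. "With high probability" (w.h.p.) and $o(\cdot)$ refer to $N\to\infty$, while $o_k(1)$ tends to zero as $k\to\infty$.

### B. The jammed phase

Let $\tau(S)$ be the number of spanning trees of a multigraph $S$, and let $S_n$ consist of $n$ independent uniform edges on $[N]$. With $n=N-1+j$, define
$$w_j=\frac{(N/2)^n}{n!}\,\mathbb E\sqrt{\tau(S_n)},\qquad W_N(z)=\sum_{j\ge0}w_jz^j,\qquad \psi(z)=\lim_{N\to\infty}\frac{\log W_N(z)}N .\tag{2}$$
The limit exists by Lemma 4 below. Set
$$\Phi(t)=\frac1{2\pi}\sup_{z>0}z^2\big(t-\psi(z)\big).\tag{3}$$

**Theorem 1.** *For every $t\in\mathbb R$, $\varepsilon>0$ and $k\ge k_0(t,\varepsilon)$, w.h.p.*
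$$\Big|\frac{k^2}N\min H-\Phi(t)\Big|\le\varepsilon .$$
*The function $\Phi$ vanishes for $t\le0$ and is positive for $t>0$. There is $A\in(0,\infty)$ such that $\Phi(t)\sim At^{5/2}$ as $t\downarrow0$.*

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Fix $\varepsilon>0$ and $u\in(0,1]$. If $0<t\le t_0(\varepsilon,u)$ and $k\ge k_0(t,\varepsilon,u)$, then w.h.p. every ground state satisfies:*

*(a) $n_K/N=(1\pm\varepsilon)\sqrt{14t/5}$ and $\Delta Z=(1\pm\varepsilon)\sqrt{32t/35}$;*

*(b) at least $cu|K|$ contacts have an overlap smaller than $u$ times the root-mean-square overlap on $K$;*

*(c) $\big|\mathcal D(\Omega)-\frac2\pi\arcsin\frac\Omega2\big|\le C\sqrt t$ for all $\Omega\in[0,2]$;*

*(d) $\mathcal D(u\sqrt t)\le C\sqrt t\,\mathrm e^{-c/u}$.*

By (c), $\mathcal D(\Omega)\approx\Omega/\pi$ for $\sqrt t\ll\Omega\ll1$, which is the plateau. By (d), the plateau stops at the scale $\sqrt t$. Part (b) excludes a power-law depletion of weak forces.

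The transition meant here is the one at which the energy becomes positive on its natural scale $N/k^2$. We do not claim that it is exactly zero for $t<0$.

## III. Counting the energy minima

### A. Cells

In this subsection and the next, $G$ is any multigraph. Put $r=\frac12-\theta$ and rename $\frac12-\omega_e$ as $\omega_e$, which preserves the law of the shifts. Then
$$H(x)=\min_{\lambda\in\mathbb Z^M}V(\omega+\lambda+\nabla x),\qquad V(y)=\frac12\sum_e(|y_e|-r)_+^2 .$$
Let $[y]$ be the class of $y$ in $\mathcal Q=\mathbb R^M/\nabla\mathbb R^N$. The classes $[\omega+\lambda]$, $\lambda\in\mathbb Z^M$, are called *cells*. The function $E(\xi)=\min_{y\in\xi}V(y)$ is convex on $\mathcal Q$, and $\min H$ is the least energy of a cell.

The signed sums of $y$ around the fundamental cycles of a maximal forest identify $\mathcal Q$ with $\mathbb R^D$ and $[\mathbb Z^M]$ with $\mathbb Z^D$, where $D$ is the cycle rank of $G$. The resulting Lebesgue measure $d\xi$ does not depend on the forest. Since the shifts are uniform,
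$$\mathbb E_\omega\sum_{\text{cells }\xi}F(\xi)=\int_{\mathcal Q}F(\xi)\,d\xi\qquad(F\ge0).\tag{4}$$

The gradient of $V$ is the force $f_e=\operatorname{sgn}(y_e)(|y_e|-r)_+$. A vector $y$ minimizes $V$ in its class exactly when $f$ is a *circulation*, meaning $\nabla^{\mathsf T}f=0$. Two minimizers in one class have the same force, because
$$0=\langle f-f',y-y'\rangle\ge|f-f'|^2 .$$
Hence each class has a force $f(\xi)$, with support $K(\xi)$, and $E(\xi)=|f(\xi)|^2/2$. The contact network and overlaps of a ground state are $K(\xi)$ and $|f_e(\xi)|$ for a cell of least energy.

### B. An exact change of variables

Call an edge set $S$ *spanning* if it has the same connected components as $G$. Let $\mathcal F(S)$ be the Euclidean space of circulations supported on $S$, and $j(S)$ its dimension. Let $\tau_*(S)$ be the number of maximal forests of $S$, and $K(S)$ the set of its edges that are not bridges.

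Root each component at its smallest vertex. Given a spanning $S$, a vector $f\in\mathcal F(S)$ with support $K(S)$, and $u\in(-r,r)^{S^c}$, define $y=y(S,f,u)$ as follows:

- $y_e=f_e+r\operatorname{sgn}f_e$ on $K(S)$;
- $y_e=r$ on bridges of $S$ oriented away from the root, and $y_e=-r$ on the other bridges;
- $y_e=u_e$ outside $S$.

**Proposition 3.** *For every $r>0$, the map $(S,f,u)\mapsto\xi=[y(S,f,u)]$ is a bijection onto a subset of $\mathcal Q$ of full measure. Moreover $f(\xi)=f$ and*
$$d\xi=\sqrt{\tau_*(S)}\;df\,du .$$

*Proof.* Fix $\xi$ and a minimizer $y^*\in\xi$. The minimizers are the vectors $y^*+\nabla x$ with $x=0$ at the roots, $\nabla_ex=0$ on $K(\xi)$, and $|y^*_e+\nabla_ex|\le r$ elsewhere. This set of $x$ is compact and closed under coordinatewise maxima, so it has a greatest element. Let $y$ be the corresponding minimizer, and put $S=\{e:|y_e|\ge r\}$.

Allow the edges of $K(\xi)$ to be crossed in both directions, those with $y_e=r$ forwards, and those with $y_e=-r$ backwards. Every vertex can then be reached from a root, since otherwise $x$ could be raised slightly on the unreachable set. Thus $S$ is spanning, and its bridges carry the prescribed values.

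If $K(\xi)\ne K(S)$, the force lies in a proper subspace $\mathcal F(K(\xi))$ of $\mathcal F(S)$. Then $\xi$ belongs to one of finitely many affine spaces of dimension less than $j(S)+M-|S|=D$. So almost every $\xi$ is in the image.

Conversely, $y(S,f,u)$ has force $f$ and is therefore a minimizer. For any other minimizer $y+\nabla x$, the function $x$ is nonincreasing along allowed crossings, so $x\le0$. Thus $y(S,f,u)$ is the greatest minimizer of its class, which proves injectivity.

Finally choose a maximal forest inside $S$, and let $\gamma_1,\dots,\gamma_j$ be its fundamental cycles in $S$. In the associated coordinates the derivative of the map is block triangular. One block is the identity in $u$, and the other is $f\mapsto(\langle f,\gamma_i\rangle)_i$. The Jacobian is the square root of the Gram determinant of the $\gamma_i$. That determinant equals $\tau_*(S)$ by the matrix-tree theorem for cycles [13]. ∎

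Together with (4), this gives on every graph
$$\mathbb E_\omega\sum_{\text{cells}}\mathrm e^{-\beta E(\xi)}=\sum_{S\text{ spanning}}\sqrt{\tau_*(S)}\,\Big(\frac{2\pi}\beta\Big)^{j(S)/2}(2r)^{M-|S|}.\tag{5}$$
Within each term, $f$ is an isotropic Gaussian vector of $\mathcal F(S)$.

### C. The weighted random graph

Let $\nu^{(n)}$ be the law with density proportional to $\sqrt\tau$ with respect to $S_n$. Define $\nu_z$ by choosing $j$ with probability $w_jz^j/W_N(z)$, then $S$ with law $\nu^{(N-1+j)}$, and then a standard Gaussian $f\in\mathcal F(S)$. These laws do not involve $k$.

The *core* of $S$ is what remains after repeatedly deleting leaves. A *chain* is a maximal path of the core, possibly closed, whose interior vertices have degree two. The next four statements are proved in Appendix A.

**Lemma 4.** *We have $w_j\le(N/2)^j/(N\,j!)$, with equality for $j=0$. The limit $\psi$ in (2) exists. It is nondecreasing, convex in $\log z$, and satisfies $0\le\psi(z)\le z/2$.*

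**Proposition 5.** *(i) There is $\Lambda\in(0,\infty)$ such that $\psi(z)=\Lambda z^{4/3}(1+O(z^{2/3}))$ as $z\downarrow0$.*

*(ii) Fix $\varepsilon\in(0,\frac1{10})$ and $s>0$, let $z\le z_0(\varepsilon,s)$, and put $\eta=\frac43\Lambda z^{4/3}$. Outside an event whose $\nu_z$-probability is exponentially small in $N$:*

- *$j=(1\pm\varepsilon)\eta N$;*
- *the core has $m=(1\pm\varepsilon)\sqrt{7jN/2}$ vertices;*
- *the chains longer than $s/\sqrt\eta$ have total length at most $C\mathrm e^{-s/4}m$, with $C$ absolute.*

By (i) and convexity, $\psi(z)\to\infty$ as $z\to\infty$. So for $t>0$ the supremum in (3) is positive and is attained at some $z_t$, while for $t\le0$ it is zero. Since $\psi(z_t)<t$, we have $z_t\to0$ as $t\downarrow0$. Maximizing $z^2(t-\Lambda z^{4/3})$ then gives
$$\Lambda z_t^{4/3}\sim\tfrac35t,\qquad\eta\sim\tfrac45t,\qquad\Phi(t)\sim\frac1{5\pi}\Big(\frac3{5\Lambda}\Big)^{3/2}t^{5/2}.\tag{6}$$
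This proves the assertions about $\Phi$ in Theorem 1.

Let $b_j$ be the volume of the unit ball of $\mathbb R^j$. The *rank* of an edge set is the size of a largest forest in it.

**Lemma 6.** *For $t>0$ there are integers $j=j_N$, with $j/N$ bounded away from $0$ and $\infty$, such that*
$$w_jb_j\,(2\Phi(t)N)^{j/2}\ge\mathrm e^{tN-o(N)} .$$

**Lemma 7.** *Let $N-1\le n\le C_0N$. There are $C,C_1\ge1$, depending only on $C_0$, such that the following holds under $\nu^{(n)}$.*

*(i) Let $1\le\rho\le\min(m,N)$. The joint density of any $m$ of the edges, relative to the uniform law, is at most $N(CN/\rho)^{2\rho}$ at every configuration of rank at most $\rho$.*

*(ii) For fixed $k$, w.h.p. $S$ is **sparse**: every subset of rank $\rho$ has at most $C_1(\rho+N/k)$ edges.*

We will use one more fact. By Cayley's formula, $c-1$ uniform edges connect a graph whose $c$ components have sizes $s_i$ with probability
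$$(c-1)!\,2^{c-1}N^{-c}\prod_is_i\ \ge\ (c-1)!\,N^{-c}.\tag{7}$$

## IV. Determination of the ground-state energy

Since $\min H$ is nonnegative and nondecreasing in $\theta$, and $\Phi(0^+)=0$, it suffices to prove Theorem 1 for $t>0$. In this section and in Appendix B, constants may depend on $t$.

### A. The annealed bound

**Proposition 8.** *Let $z=z_t$ and $\varepsilon\in\mathbb R$. Let $\mathcal B$ be a measurable set of pairs $(K,f)$, invariant under renumbering the edges and under positive rescaling of $f$. The probability that some cell has $E(\xi)\le(\Phi(t)+\varepsilon)N/k^2$ and $(K(\xi),f(\xi))\in\mathcal B$ is at most*
$$o(1)+\exp\big\{N\big(2\pi\varepsilon/z^2+o_k(1)\big)\big\}\;\nu_z\big((K(S),f)\in\mathcal B\big).$$

*Proof.* For large $k$, w.h.p. $G$ has at most $N/k$ components, and we restrict to this event. Choose $\beta$ so that $\sqrt{2\pi/\beta}=2rz/k$. Let $p(K)$ be the probability that $(K,f)\in\mathcal B$ for a standard Gaussian $f\in\mathcal F(K)$.

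As in (5), the expected sum of $\mathrm e^{-\beta E}$ over the cells in $\mathcal B$ is at most
$$\sum_{c\le N/k}\ \sum_j\frac{M^n}{n!}\,\mathbb E\Big[\sqrt{\tau_*(S_n)}\,p(K(S_n));\ S_n\text{ has }c\text{ components}\Big]\Big(\frac zk\Big)^j(2r)^{M-N},$$
where $n=N-c+j\le M$.

Joining the components by $c-1$ bridges changes neither $\tau_*$ nor $K$. Put $n'=N-1+j$. By (7), the expectation above is at most
$$\frac{N^c}{(c-1)!}\,\mathbb E\big[\sqrt{\tau(S_{n'})}\,p(K(S_{n'}))\big].$$
Also $M^n/n!\le2^cM^{n'}/n'!$, because $n'\le 2M$. The whole sum is therefore at most
$$\sum_{c\le N/k}\frac{(2N)^c}{(c-1)!}\;k^N(2r)^{M-N}\,W_N(z)\,\nu_z(\mathcal B)\le\mathrm e^{N(\psi(z)-t+o_k(1))}\nu_z(\mathcal B).$$
Here we used $\log k+(\frac k2-1)\log(1-2\theta)=-t+O(k^{-1}\log^2k)$.

Since $2\pi\Phi(t)/z^2=t-\psi(z)$, a cell as in the statement contributes at least $\exp\{-N(t-\psi(z)+2\pi\varepsilon/z^2+o_k(1))\}$. Markov's inequality concludes. ∎

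Taking $\varepsilon<0$, with $\mathcal B$ the set of all pairs, gives the lower bound in Theorem 1.

### B. Planted model

For the upper bound we plant a cell together with its contact network. Put
$$\kappa=(\log k)^{-10},\qquad h=\kappa/k,\qquad\delta=(\log k)^{2/3}/k,\qquad r'=r-h,$$
so that $\theta^2\ll h\ll\delta\ll\theta$. Take $j$ from Lemma 6 and $n=N-1+j$. Generate an instance in three steps.

1. Choose a uniform $n$-subset $S$ of the $M$ edge labels. Give these edges the law $\nu^{(n)}$, and draw the other edges independently and uniformly.
2. Choose $f$ uniformly in the ball $|f|^2\le2\Phi(t)N/k^2$ of $\mathcal F(S)$, and $u$ uniformly in $(-r',r')^{S^c}$. Form $y=y(S,f,u)$ with $r'$ in place of $r$.
3. Add independent uniform noise in $[-h,h]$ to each coordinate of $y$, obtaining $Y$. Set $\omega=Y-\nabla x \bmod 1$, with $x$ uniform in $\mathbb T^N$.

Since $(|Y_e|-r)_+\le|f_e|$, every planted instance has $\min H\le\Phi(t)N/k^2$.

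Call $f$ *tame* if $|f_e|>\delta$ for at most $N/k$ edges. The spherical cap bound gives
$$\Pr(|f_e|>\delta)\le2\exp\Big(-\frac{jk^2\delta^2}{4\Phi(t)N}\Big)\le 2\,\mathrm e^{-c(\log k)^{4/3}} .$$
By Markov's inequality, $f$ is tame with probability at least $\frac12$. Let $\mathbb P^*$ be the planted law restricted to tame $f$, without renormalization. Let $\mathcal L$ be the density of its $(G,\omega)$-marginal with respect to the original law $\mathbb P$.

**Proposition 9.** *For large $k$, we have $\mathcal L\le\exp\{O(\kappa\log k)N\}$ on an event of $\mathbb P^*$-measure at least $\frac14$.*

The proof is in Appendix B. It follows that
$$\mathbb P\big(\min H\le\Phi(t)N/k^2\big)\ge\tfrac14\exp\{-O(\kappa\log k)N\}.\tag{8}$$

We now use the Efron–Stein inequality and its exponential form [19]. Let $X$ be a function of independent variables, and let $X^{(i)}$ be its value after resampling the $i$th one. Suppose the conditional expectation of $\sum_i(X^{(i)}-X)_+^2$, given the original variables, is at most $v$. Then $\operatorname{Var}X\le v$ and $\mathbb P(X<\mathbb EX-s)\le\mathrm e^{-s^2/4v}$.

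Take $X=\min H$, with one variable $(e^-,e^+,\omega_e)$ per edge. Resampling an edge raises $X$ by at most the energy of the new edge in the old ground state. That energy has second moment $\theta^5/10$, so $v=M\theta^5$ is admissible. Comparison with (8) yields
$$\frac{k^2}N\,\mathbb E\min H\le\Phi(t)+O\Big(\sqrt{\kappa\log^6k}\Big)=\Phi(t)+O(\log^{-2}k).$$
As $\operatorname{Var}X=O(N)$, the same bound holds w.h.p. This completes the proof of Theorem 1. ∎

## V. Contacts, forces and the Hessian

We prove Theorem 2. Choose $\varepsilon'$ much smaller than $\min(\varepsilon,1)$. Choose $s_1$ so that $C\mathrm e^{-s_1/4}\le\varepsilon'$ in Proposition 5, and put $s_2=1/(30u)$. Take $t$ so small that Proposition 5(ii) applies to $z=z_t$, with accuracy $\varepsilon'$, for both $s_1$ and $s_2$. Call $S$ *typical* if its conclusions hold.

### A. Forces

Let $S$ be typical, $K=K(S)$, and $f$ standard Gaussian in $\mathcal F(S)$. Put $\sigma^2=j/|K|$. The variances of the $f_e$ sum to $j$, so at least half of those on $K$ are at most $2\sigma^2$. Hence
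$$\sum_{e\in K}\big(1-2|f_e|/(u\sigma)\big)_+$$
has mean at least $2cu|K|$ for an absolute $c>0$. Its Lipschitz constant is at most $2|K|/(u\sqrt j)$.

By Gaussian concentration, outside an exponentially unlikely event this sum exceeds $cu|K|$, and $|f|^2\ge j/4$. Then $f$ has property (b).

Let $\mathcal B$ be the set of pairs $(K,f)$ such that $f$ violates (b), or $K$ is not of the form $K(S)$ with $S$ typical. We have shown $\nu_z(\mathcal B)\le\mathrm e^{-c'N}$, with $c'>0$ independent of $k$. Apply Proposition 8 with a small positive tolerance, together with Theorem 1. For large $k$, w.h.p. every ground state satisfies (b) and has $K=K(S)$ for a typical $S$. Let $\mathsf C$ be the core of this $S$, with $m$ vertices.

### B. Contacts

Every cycle of $\mathsf C$ lies in $K\subset G$. For each fixed $l$, the expected number of cycles of length at most $l$ in $G$ is bounded. So w.h.p. $G$ has only $o(N)$ vertex-disjoint cycles, and $K$ has $o(N)$ components.

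Contracting these components turns $\mathsf C$ into a tree, all of whose leaves are contracted components. Therefore only $o(N)$ chains of $\mathsf C$ consist of bridges. Their total length is at most $o(N)s_1/\sqrt\eta+\varepsilon'm$. It follows that
$$n_K=(1-O(\varepsilon'))\,m,\qquad|K|-n_K=j-o(N).$$
By (6) and Proposition 5, $j/N=(1+O(\varepsilon'))\frac45t$ and $m/N=(1+O(\varepsilon'))\sqrt{14t/5}$ for small $t$. Since $\Delta Z=2(|K|-n_K)/n_K$, part (a) follows.

### C. Vibrational spectrum

The plateau follows from a cutting argument in the spirit of [6]. The graph $K$ has minimum degree at least two, and its vertices of higher degree have total degree at most $6j$. Deleting and adding $O(j)$ edges therefore turns it into a path on $n_K$ vertices, whose Laplacian eigenvalues are $4\sin^2(\pi i/2n_K)$, $0\le i<n_K$. Each edge is a perturbation of rank at most one, and $j/n_K=O(\sqrt t)$. This proves (c).

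For (d), put
$$R=\Big\lfloor\frac1{18u\sqrt t}\Big\rfloor,\qquad\lambda_0=\frac1{324R^2}\ge u^2t .$$
For small $t$ we have $R\ge s_2/\sqrt\eta$. Fix an integer $l$. Let $P$ consist of every $R$th vertex along each chain longer than $R$, and of all vertices on cycles of length at most $2l+1$. Then
$$|P|\le C\mathrm e^{-s_2/4}m/R+o(N).$$

Degrees and edge boundaries below are taken in $\mathsf C$. Suppose that a set $B$ avoids $P$ and induces a tree, and put $X=\sum_{a\in B}(\deg a-2)$. Exactly $X+2$ edges leave $B$. The set has at most $X$ vertices of degree three or more. It has at most $3X+1$ runs of vertices of degree two, each shorter than $R$. Hence
$$\sum_{a\in B}\deg a=X+2|B|\le3X+2R(3X+1)\le9R\,|\partial B| .$$

Let $\mathsf A$ be the degree-normalized adjacency matrix of $\mathsf C$, restricted to the complement of $P$. We use Cheeger's inequality [20]: if every subset $B$ of a vertex set has $|\partial B|\ge\iota\sum_{a\in B}\deg a$, then the restriction of $\mathsf A$ to that set has norm at most $1-\iota^2/2$.

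Balls of radius $l$ in $\mathsf C-P$ induce trees, so on each of them this norm is at most $1-2\lambda_0$. Thus $\operatorname{tr}\mathsf A^{2l}\le m(1-2\lambda_0)^{2l}$. Consequently $\mathsf A$ has at most $m\,\mathrm e^{-2l\lambda_0}$ eigenvalues that are at least $1-\lambda_0$.

By the min–max principle, $\Delta_{\mathsf C}$ has at most $|P|+m\,\mathrm e^{-2l\lambda_0}$ eigenvalues in $[0,\lambda_0]$. Deleting the $o(N)$ bridges that touch $K$ makes $\Delta_K$ a direct summand, so the same bound holds for $\Delta_K$ up to $o(N)$. Taking $l$ large gives
$$\mathcal D(u\sqrt t)\le Cu\sqrt t\,\mathrm e^{-1/(120u)},$$
which implies (d). ∎

## VI. Conclusions and outlook

At large connectivity, the ground states of continuous coloring jam through a thin network of long force chains. The energy per contact is of order $(t/k)^2$, as one expects for harmonic particles. The anomalous exponent $5/2$ arises because the number of contacts itself grows as $\sqrt t$. The length of the chains sets both the excess coordination and the edge of the vibrational plateau.

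Our results concern global minima, with $k\to\infty$ taken before $t\downarrow0$. They do not decide whether the same exponents hold arbitrarily close to the threshold at fixed $k$, nor whether they describe the minima reached by gradient descent. We have also not found a closed form for $\Lambda$. Since identity (5) holds on every graph, it offers a starting point for the first question.

## Appendix A: The weighted random graph

### 1. Proof of Lemma 4

Cayley's formula gives $\frac{(N/2)^n}{n!}\mathbb E\tau(S_n)=\frac{(N/2)^j}{N\,j!}$. The bound on $w_j$ follows from $\sqrt\tau\le\tau$, which is an equality when $j=0$. Hence $1/N\le W_N(z)\le\mathrm e^{zN/2}$, and only the existence of the limit needs proof.

Let $S$ have an independent Poisson number of edges, of mean $z/2N$, on each ordered pair. Then
$$Y_N:=\mathbb E\sqrt{\tau(S)}=\mathrm e^{-zN/2}z^{N-1}W_N(z).$$
Split $[N]$ into blocks of sizes $N_1$ and $N_2$. Interpolate the means linearly, starting from two disjoint systems of these sizes and ending at the system of size $N$. The derivative of the mean at $(a,b)$ is $-\frac z2v_av_b$, where $v$ is a unit vector that is constant on each block and has sum zero.

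For a positive definite matrix $B$, let $F(S)=\det(\Delta_S+B)^{1/2}$. Adding the edge $(a,b)$ multiplies $F$ by $(1+|p_a-p_b|^2)^{1/2}$, where $p_a$ is column $a$ of $(\Delta_S+B)^{-1/2}$. Along the interpolation, the derivative of $\mathbb EF$ is thus
$$-\frac z2\,\mathbb E\Big[F(S)\sum_{a,b}v_av_b\big(1+|p_a-p_b|^2\big)^{1/2}\Big].$$
This is nonnegative. Indeed $\sqrt y$ is a positive multiple of $\int_0^\infty(1-\mathrm e^{-sy})s^{-3/2}ds$, Gaussian kernels are positive semidefinite, and $\sum_av_a=0$.

Let $e$ be a pair joining the two blocks. Let $B$ tend to the diagonal matrix with ones at the endpoints of $e$ and zeros elsewhere. By the matrix-tree theorem, the determinant becomes the product of the two tree counts for the disjoint systems, and is at most $2\tau(S+e)$ in general.

Let $S'$ be $S$ without its copies of $e$. We have $\tau(S'+ie)\le i\,\tau(S'+e)$ for $i\ge1$, and $S$ has exactly one copy of $e$ with probability of order $1/N$. So $\mathbb E\sqrt{\tau(S+e)}=O(N)Y_N$, and
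$$Y_{N_1}Y_{N_2}\le C_zN\,Y_N .$$
The de Bruijn–Erdős extension of Fekete's lemma [21] allows any nondecreasing error $\varphi(N)$ with $\sum\varphi(N)/N^2<\infty$. It shows that $N^{-1}\log Y_N$ converges. ∎

### 2. Proof of Proposition 5

**Cores and kernels.** Automorphisms of multigraphs are taken to act on half-edges. There are $mN^{N-m-1}$ forests on $[N]$ rooted at a given $m$-set. Hence an isomorphism class $\mathsf C$ of cores, with $m$ vertices and cycle rank $j$, contributes to $w_j$ the amount
$$N^{-j}\,m\prod_{i<m}\Big(1-\frac iN\Big)\;\frac{\sqrt{\tau(\mathsf C)}}{|\operatorname{Aut}\mathsf C|}.\tag{A1}$$
Let $w_{j,m}$ be the sum of these amounts. Let $B_j(m)$ be the sum of $\sqrt{\tau(\mathsf C)}/|\operatorname{Aut}\mathsf C|$ over cores of cycle rank $j$ with at most $m$ vertices.

For $j\ge2$, a core arises from a *kernel* $\Gamma$, of minimum degree at least three, by replacing the edges with chains of lengths $\ell_e\ge1$. Here $|\ell|_1=m+j-1$, and
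$$\tau(\mathsf C)=T_\Gamma(\ell):=\sum_{T\text{ spanning tree of }\Gamma}\ \prod_{e\notin T}\ell_e .$$
This polynomial is homogeneous of degree $j$, and affine and nondecreasing in each variable. Summing over cores with weight $1/|\operatorname{Aut}\mathsf C|$ is the same as summing over $(\Gamma,\ell)$ with weight $1/|\operatorname{Aut}\Gamma|$.

For a lower bound, keep only cubic kernels, which have $p=3j-3$ edges. For an upper bound, use cubic kernels but allow $\ell_e=0$, contracting such edges. If they contain a cycle, then $T_\Gamma(\ell)=0$. Otherwise the contraction is a kernel, and each kernel occurs with multiplicity $\prod_a(2\deg a-5)!!\ge1$, the number of ways to expand its vertices into cubic trees.

Comparing sums with integrals over unit cubes gives, with $d=p+j/2=7j/2-3$,
$$a_j(m-2j)_+^d\le B_j(m)\le a_j(m+4j)^d,\qquad a_j=\sum_{\Gamma\text{ cubic}}\frac1{|\operatorname{Aut}\Gamma|}\int_{\ell\ge0,\,|\ell|_1\le1}\sqrt{T_\Gamma(\ell)}\,d\ell .\tag{A2}$$

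The total weight of cubic multigraphs on $2j-2$ vertices is
$$\frac{(6j-7)!!}{6^{2j-2}(2j-2)!}=j^j\mathrm e^{O(j)},$$
and a fraction tending to one is connected [22]. On the simplex, $T_\Gamma$ lies between any one of its monomials and $1/j!$. So each integral is $j^{-7j/2}\mathrm e^{O(j)}$, and $a_j=j^{-5j/2}\mathrm e^{O(j)}$.

**Scaling form.** Put $m_j=\sqrt{7jN/2}$ and
$$c_j=a_j\Big(\frac{7j}{2\mathrm e}\Big)^{7j/4}=j^{-3j/4}\mathrm e^{O(j)} .$$
The product in (A1) is at most $2\mathrm e^{-m^2/2N}$. Using (A2), and $\log y\le y-1$ at $y=(m+4j)/m_j$, we get
$$w_{j,m}\le2N\,c_jN^{3j/4}\exp\Big\{Cj\sqrt{j/N}-\tfrac74j\,(m/m_j-1)^2\Big\}.\tag{A3}$$
The product is decreasing in $m$, and is at least $\exp(-m^2/2N-m^3/N^2)$ for $m\le N/2$. The lower bound in (A2) at $m=\lceil m_j\rceil$ gives, when $j/N$ is below a small constant,
$$w_j\ge N^{-C}c_jN^{3j/4}\exp\big\{-Cj\sqrt{j/N}\big\}.\tag{A4}$$

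Let $F(y)=1+\sum_{j\ge2}c_jy^j$, so that $\log F(y)\asymp y^{4/3}$ as $y\to\infty$. Let $z$ be small and $C_2$ a large constant. The terms with $j>C_2z^{4/3}N$ contribute at most a power of $N$ to both $F(zN^{3/4})$ and $W_N(z)$. For the latter, use (A3) when $j\le N$ and Lemma 4 when $j>N$. In the other terms $\sqrt{j/N}=O(z^{2/3})$. As $w_0=1/N$ and $w_1\le1$,
$$N^{-C}F\big(\mathrm e^{-Cz^{2/3}}zN^{3/4}\big)\le W_N(z)\le N^CF\big(\mathrm e^{Cz^{2/3}}zN^{3/4}\big).$$

Let $\Lambda_-$ and $\Lambda_+$ be the lower and upper limits of $y^{-4/3}\log F(y)$. Since $F$ is increasing and the limit $\psi(z)$ exists,
$$\mathrm e^{-C'z^{2/3}}\Lambda_+\le z^{-4/3}\psi(z)\le\mathrm e^{C'z^{2/3}}\Lambda_- .$$
Letting $z\downarrow0$ shows that $\Lambda_-=\Lambda_+$, and (i) follows.

**Cycle rank and core size.** Under $\nu_z$ we have $\mathbb E\,\mathrm e^{yj}=W_N(z\mathrm e^y)/W_N(z)$. By (i), for fixed $y$ this is
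$$\exp\big\{N\Lambda z^{4/3}\big(\mathrm e^{4y/3}-1+O(z^{2/3})\big)+o(N)\big\}.$$
Chernoff's bound, with small $y$ of either sign, proves the claim about $j$. For such $j$, dividing (A3) by (A4) bounds the conditional probability of $|m/m_j-1|>\varepsilon$ by $N^C\exp\{j(Cz^{2/3}-\frac74\varepsilon^2)\}$.

**Long chains.** Fix $j$ and $m$ in these ranges. The event that long chains have excessive total length is increasing in $\ell$. Repeating the derivation of (A3), its weight is therefore at most the right side of (A3) times its largest probability over cubic $\Gamma$. That probability is taken under the density proportional to $\sqrt{T_\Gamma}$ on $\{\ell\ge0,\ |\ell|_1\le m+4j\}$.

By homogeneity, $\ell/|\ell|_1$ has the law of $g/|g|_1$, where $g\in\mathbb R_+^p$ has density proportional to $\sqrt{T_\Gamma(g)}\,\mathrm e^{-|g|_1}$. The sum $|g|_1$ has the Gamma$(d)$ law, so it exceeds $\frac34d$ except with probability $\mathrm e^{-cj}$. Since $m+4j\le\frac32m_j$, we then have $\ell\le2(m_j/d)\,g$. Also $m_j/d\le\eta^{-1/2}$.

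The ratio $T_\Gamma(g)/g_e$ is nonincreasing in $g_e$. Given the other coordinates, $g_e$ is thus stochastically smaller than a Gamma$(3/2)$ variable. So $g$ is dominated by independent variables of that law, and Cramér's bound gives
$$\sum_eg_e\mathbf 1\{g_e>s/2\}\le C\mathrm e^{-s/4}p$$
except with probability $\mathrm e^{-c_sj}$. This implies the required bound on long chains. For small $z$, the exceptional probabilities outweigh the factor $N^C\mathrm e^{Cz^{2/3}j}$ lost between (A3) and (A4). ∎

### 3. Proof of Lemma 6

For $\phi\ge0$ put
$$\sigma_N(\phi)=\frac1N\log\sum_jw_jb_j(2\phi N)^{j/2}.$$
By Lemma 4 the $j$th term is at most $(C_\phi N/j)^{3j/2}$. In particular $\sigma_N(\phi)=O(1)$.

We first show that $\sigma_N$ is concave. Apply Proposition 3, with $r=\frac12$, to the multigraph containing $L$ copies of every ordered pair. The volume of $\{E\le\phi N/(2LN)^2\}$ is
$$\sum_jb_j(2\phi N)^{j/2}(2LN)^{-j}\sum_{|S|=N-1+j}\sqrt{\tau(S)} .$$
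It is log-concave in $\phi$, by the convexity of $E$ and the Brunn–Minkowski inequality. The inner sum is at most $(2LN)^{N-1+j}w_j$, and is asymptotic to this as $L\to\infty$. Dividing by $(2LN)^{N-1}$ and using dominated convergence proves concavity.

Take $\phi=\Phi(t)$. The slopes $\sigma_N'(\phi)$ are nonnegative and bounded. Pass to any subsequence along which they converge to some $\beta$ and $\sigma_N(\phi)$ converges to some $\sigma$. For $\beta'>\beta$ and $z=\sqrt{2\pi/\beta'}$,
$$W_N(z)=\int_0^\infty\beta'N\,\mathrm e^{N(\sigma_N(y)-\beta'y)}\,dy .$$
Bounding $\sigma_N$ by its tangent at $\phi$ gives $\psi(z)\le\sigma-\beta\phi$. On the other hand, (3) gives $\psi(z)\ge t-\beta'\phi$. Letting $\beta'\downarrow\beta$ yields $\sigma\ge t$.

Thus the sum is at least $\mathrm e^{tN-o(N)}$. By the bound on its terms, those with $j/N$ outside a suitable compact subinterval of $(0,\infty)$ total at most $\mathrm e^{tN/2}$. Take the largest remaining term. ∎

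### 4. Proof of Lemma 7

(i) Let $U$ be the given configuration and $R$ the other $n-m$ edges. If $U+R$ is connected, then $R$ has at most $\rho+1$ components. A spanning tree of $U+R$ arises from a maximal forest of $R$ by deleting at most $\rho$ edges and adding at most $\rho$ edges of $U$. Hence
$$\tau(U+R)\le(CN/\rho)^{2\rho}\tau_*(R).$$
By (7), $m$ uniform edges connect such an $R$ with probability at least $\rho!\,N^{-\rho-1}$. The resulting graph has at least $\tau_*(R)$ spanning trees. Taking square roots and averaging over $R$ proves (i).

(ii) By (i) with $\rho=1$, the probability of at least $m=\lceil N/k\rceil$ loops is at most $\binom nmC^2N^{3-m}=o(1)$. The probability that some set of $aN$ vertices contains $5aN$ edges is at most
$$\binom N{aN}\binom n{5aN}\,N(C/a)^{2aN}a^{10aN}\le N(C'a^2)^{aN}.$$
This is exponentially small for $1/k\le a\le a_0$, where $a_0$ depends only on $C_0$. Smaller sets can be enlarged, and larger sets contain at most $C_0N$ edges. Finally, the non-loop edges of a set of rank $\rho$ touch at most $2\rho$ vertices. ∎

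## Appendix B: The planted density

We prove Proposition 9. Conditioning on $S$ and $x$ gives $\mathcal L=\mathbb E_{S,x}\mathcal L_{S,x}$, where
$$\mathcal L_{S,x}=\pi\big((e^-,e^+,\omega_e+\nabla_ex)_{e\in S}\big)\prod_{e\notin S}g(\omega_e+\nabla_ex).$$
Here $\pi$ is the sub-probability density, relative to the uniform law, of the edges of $S$ and their values $Y_e \bmod 1$. The density $g$ on $\mathbb T$ is at most $1/2r'$, vanishes where $\|\cdot\|>r$, and is at least $1$ where $\|\cdot\|\le r-2h$.

Write $S^0,x^0,Y^0$ for the variables that generated the instance, and put $v=x-x^0$. Define
$$\gamma_v(s)=\frac1N\sum_a\Big(1-\frac{\|s-v_a\|}{2\theta}\Big)_+,\qquad Q(v)=\frac1N\sum_a\gamma_v(v_a).$$
Let $\varepsilon_0=10^{-5}$. Call $v$ *far* if $\max\gamma_v\le1-\varepsilon_0$, and *near* otherwise. Split $\mathcal L=\mathcal L^{\rm far}+\mathcal L^{\rm near}$ accordingly. We will show
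$$\mathbb E^*\big[\mathcal L^{\rm far};\ S^0\text{ sparse}\big]\le\mathrm e^{O(\kappa)N},\tag{B1}$$
$$\mathcal L^{\rm near}\le\mathrm e^{O(\kappa\log k)N}\quad\text{outside a set of }\mathbb P^*\text{-measure }o(1).\tag{B2}$$
Since $\mathbb P^*$ has mass at least $\frac12$, Lemma 7(ii) and Markov's inequality then give the proposition.

### 1. Far configurations

Put $\varepsilon_1=\varepsilon_0/3$. We first claim that, for uniform $v$,
$$\mathbb E\big[\mathrm e^{(1+\varepsilon_1)k\theta NQ(v)};\ v\text{ far}\big]\le\mathrm e^{\kappa N}.\tag{B3}$$
The definitions of $\gamma$ and $Q$ extend to probability measures $\mu$ on $\mathbb T$, with $\int\gamma_\mu(s)\,ds=2\theta$. Suppose $\gamma_\mu\le1-\varepsilon_0$. The Gibbs variational inequality and the concavity of the logarithm bound the relative entropy of $\mu$, with respect to Lebesgue measure, from below by
$$\int\log\big(1+\theta^{\varepsilon_1-1}\gamma_\mu\big)\,d\mu-2\theta^{\varepsilon_1}\ \ge\ \frac{Q(\mu)}{1-\varepsilon_0}\log\big((1-\varepsilon_0)\theta^{\varepsilon_1-1}\big)-2\theta^{\varepsilon_1}.$$
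For large $k$ this is at least $(1+\varepsilon_1)k\theta\,Q(\mu)-2\theta^{\varepsilon_1}$, because $\log(1/\theta)\sim k\theta$. These measures form a weakly closed set, and $Q$ is continuous. Sanov's theorem and Varadhan's upper bound [23] give (B3).

The left side of (B1) is the average over $S,S^0,v$ of
$$\mathbf 1\{v\text{ far}\}\;\mathbb E\big[\mathcal L_{S^0,0}\,\mathcal L_{S,v};\ S^0\text{ sparse}\big].$$
Let $U=S\cap S^0$ and $m=|U|$. We integrate out three groups of edges.

*Edges in neither set.* Each contributes at most
$$\frac{1-4\theta+2\theta Q(v)}{(2r')^2}\le\exp\{2\theta Q(v)+O(h)\}.$$
Together they contribute at most $\exp\{k\theta NQ(v)+O(\kappa)N\}$.

*Edges in exactly one set.* Bound their factors $g$ by $1/2r'$, at a total cost $\mathrm e^{O(\theta)N}$. Integrating over these edges replaces the two factors $\pi$ by their marginals on $U$.

*Edges in $U$.* The marginal coming from $S^0$ has mass at most one and does not depend on $v$. By Lemma 7(i) with $\rho=\min(m,N)$, and because of the added noise, the other marginal is at most $N(CN/m)^{2m}h^{-m}$. For $m=0$ it is at most one.

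Where both marginals are nonzero, tameness puts both values within $\theta+2h$ of $\frac12$ on all but $2N/k$ edges of $U$. On those edges $\|\nabla_ev\|\le3\theta$. By sparsity they contain a forest of at least $m/C_1-3N/k$ edges. For a given graph $U$, a uniform $v$ admits such a forest with probability at most
$$2^m(6\theta)^{m/C_1-3N/k}.$$

Combine this with (B3) by Hölder's inequality, with exponents $1+1/\varepsilon_1$ and $1+\varepsilon_1$. Use also
$$\Pr(|S\cap S^0|=m)\le\binom nm(n/M)^m\le\big(CN/(km)\big)^m .$$
For some $c>0$ independent of $k$, the left side of (B1) is then at most
$$\mathrm e^{O(\kappa)N}\sum_{m=0}^n\big[C\kappa^{-1}\theta^c(N/m)^3\big]^m\le\exp\big\{O(\kappa)N+C(\theta^c/\kappa)^{1/3}N\big\}.$$
Since $\theta^c$ decays as a power of $k$, (B1) follows.

### 2. Near configurations

Call $v$ *compatible* if $\|Y^0_e+\nabla_ev\|\le r+\delta$ for all but $N/k$ edges.

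**Claim.** *W.h.p. every compatible $v$ with $\gamma_v(0)>1-\varepsilon_0$ has $\|v_a\|\le\theta/50$ for all but $\kappa N$ vertices.*

*Proof.* For $0\le i\le I=\lfloor\theta/500\delta\rfloor$, let
$$B_i=\{a:\|v_a\|>\theta/100+5\delta i\}.$$
The hypothesis gives $|B_0|\le N/500$. Suppose $|B_I|>\kappa N$. Since $2^{-I}<\kappa$, some $i<I$ has $|B_{i+1}|\ge|B_i|/2$.

We take a union bound over this index, the sets $B=B_i$ and $B'=B_{i+1}$, and grid points $\bar v_b$ within $\delta$ of $v_b$ for $b\in B'$. The grid has spacing between $\delta$ and $2\delta$. Put $s=\theta/100+5\delta i\le\theta/50$, so that $\|\bar v_b\|\ge s+4\delta$.

Consider an edge joining $b\in B'$ to a vertex outside $B$. Then $\nabla_ev$ is within $s+\delta$ of $\pm\bar v_b$, according to the orientation. The edge certainly violates the compatibility inequality if $Y^0_e$ lies in the open arc with centre $\frac12\mp\bar v_b$ and half-length $\theta-s-2\delta$. The $g$-measure of this arc is at least
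$$\ell_b=\min\big(\|\bar v_b\|-s-3\delta,\ 1.9\,\theta\big)\ge\delta .$$

The edges outside $S^0$ are independent. The number of certain violations among them is binomial, with mean at least $0.99k\sum_b\ell_b$. By Chernoff's bound, it is at most $N/k$ with probability at most $\mathrm e^{3N/k}\prod_b\mathrm e^{-0.9k\ell_b}$.

Summing one factor over the grid point $\bar v_b$ gives at most
$$\delta^{-1}k^{-1.71}+2\sum_{l\ge1}\mathrm e^{-0.9k\delta l}\le\mathrm e^{-k\delta/2}.$$
There are at most $(2\mathrm e/\kappa)^p$ pairs $(B,B')$ with $|B|=p\ge\kappa N$. The total probability is at most
$$I\,\mathrm e^{3N/k}\sum_{p\ge\kappa N}\big(2\mathrm e\,\kappa^{-1}\mathrm e^{-k\delta/4}\big)^p=o(1).\qquad∎$$

We now bound the weight of a single cell. By Proposition 3, after step 2 of the planting the pair $(G,[y])$ has density at most $1/\mathcal V$, relative to the original law of $G$ and $d\xi$. Here
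$$\mathcal V=\binom Mn\,\mathbb E\sqrt{\tau(S_n)}\;b_j\Big(\frac{2\Phi(t)N}{k^2}\Big)^{j/2}(2r')^{M-n}.$$
Since $\binom Mn=\mathrm e^{-O(N/k)}(kN/2)^n/n!$, Lemma 6 gives
$$\mathcal V\ge\mathrm e^{tN-O(N/k)}k^{N-1}(2r')^M\ge\mathrm e^{-O(\kappa)N}.$$
Adding independent noise and restricting to tame forces do not increase the maximal density. So the bound $1/\mathcal V$ also holds for $(G,[Y])$ under $\mathbb P^*$.

Let $p_G(Y)$ be the $\mathbb P^*$-density of $(G,Y)$. Then
$$\mathbb E_S\mathcal L_{S,x}=\sum_{\lambda\in\mathbb Z^M}p_G(\omega+\nabla x+\lambda).$$
The planted graph is connected. Fix $x_1=0$, and let the other coordinates range over $[0,1)$ and $\lambda$ over $\mathbb Z^M$. The argument of $p_G$ then covers each cell, viewed as an affine space, exactly once. Integrating $p_G$ over a cell gives the density of $(G,[Y])$ there. Thus each cell contributes at most $1/\mathcal V$ to $\mathcal L^{\rm near}$.

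It remains to count the contributing cells. Each contains a vector $Y=Y^0+\nabla v+\lambda$ in the support of $p_G$, with $v$ near. In particular $|Y_e|\le r+\delta$ for all but $N/k$ edges, so $v$ is compatible. Also $V(Y)\le\Phi(t)N/k^2$. After a global rotation and a change of $\lambda$, we may assume $\gamma_v(0)>1-\varepsilon_0$ and $v\in[-\frac12,\frac12]^N$.

Round each $v_a$ towards zero to a multiple of $\theta/10$, obtaining $\hat v$. By the Claim, $\hat v$ has at most $\kappa N$ nonzero entries. It therefore takes at most $\mathrm e^{O(\kappa\log k)N}$ values.

On every edge,
$$|Y^0_e+\nabla_e\hat v+\lambda_e|\le|Y_e|+\theta/5,$$
and the right side is less than $\frac12$ with at most $N/k$ exceptions. Outside these exceptions, $\lambda$ equals the integer vector nearest to $-(Y^0+\nabla\hat v)$. By Cauchy–Schwarz and the bound on $V(Y)$, the $\ell^1$ distance between the two vectors is at most $3N/k$. This leaves $\exp\{O(N\log k/k)\}$ choices of $\lambda$ for each $\hat v$.

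The cell is $[Y^0+\lambda]$, so at most $\mathrm e^{O(\kappa\log k)N}$ cells contribute. This proves (B2) and Proposition 9. ∎

## References

[1] A. G. Cavaliere, T. Lesieur and F. Ricci-Tersenghi, *Optimization of the dynamic transition in the continuous coloring problem*, J. Stat. Mech. (2021) 113302; arXiv:2109.13645.

[2] R. Mari, F. Krzakala and J. Kurchan, Phys. Rev. Lett. **103**, 025701 (2009).

[3] M. Mézard, G. Parisi, M. Tarzia and F. Zamponi, J. Stat. Mech. (2011) P03002.

[4] C. S. O'Hern, L. E. Silbert, A. J. Liu and S. R. Nagel, Phys. Rev. E **68**, 011306 (2003).

[5] L. E. Silbert, A. J. Liu and S. R. Nagel, Phys. Rev. Lett. **95**, 098301 (2005).

[6] M. Wyart, S. R. Nagel and T. A. Witten, Europhys. Lett. **72**, 486 (2005).

[7] P. Charbonneau, J. Kurchan, G. Parisi, P. Urbani and F. Zamponi, Annu. Rev. Condens. Matter Phys. **8**, 265 (2017).

[8] S. Franz and G. Parisi, J. Phys. A **49**, 145001 (2016).

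[9] S. Franz, G. Parisi, P. Urbani and F. Zamponi, Proc. Natl. Acad. Sci. USA **112**, 14539 (2015).

[10] G. Parisi and F. Zamponi, *A proof of an identity for the critical exponents of jamming*, arXiv:2606.03300.

[11] H. Ikeda, *Contact-number hyperuniformity at glass close packing in infinite dimensions*, arXiv:2611.22209.

[12] G. C. Shephard, Canad. J. Math. **26**, 302 (1974).

[13] R. Bacher, P. de la Harpe and T. Nagnibeda, Bull. Soc. Math. France **125**, 167 (1997).

[14] E. M. Wright, J. Graph Theory **1**, 317 (1977); S. Janson, D. E. Knuth, T. Łuczak and B. Pittel, Random Struct. Algorithms **4**, 233 (1993).

[15] F. Guerra and F. L. Toninelli, Commun. Math. Phys. **230**, 71 (2002); M. Bayati, D. Gamarnik and P. Tetali, Ann. Probab. **41**, 4080 (2013).

[16] D. Achlioptas and A. Coja-Oghlan, Proc. FOCS 2008; F. Krzakala and L. Zdeborová, Phys. Rev. Lett. **102**, 238701 (2009).

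[17] A. Coja-Oghlan and L. Zdeborová, *The condensation transition in random hypergraph 2-coloring*, Proc. SODA 2012.

[18] A. M. Frieze, Discrete Math. **81**, 171 (1990).

[19] S. Boucheron, G. Lugosi and P. Massart, Ann. Probab. **31**, 1583 (2003).

[20] J. Dodziuk, Trans. Amer. Math. Soc. **284**, 787 (1984).

[21] N. G. de Bruijn and P. Erdős, Indag. Math. **14**, 152 (1952).

[22] N. C. Wormald, *Models of random regular graphs*, in Surveys in Combinatorics (Cambridge University Press, 1999).

[23] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, 1998).
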